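# Optimal-Rate Fee Convergence for Layer 2 Blockchains under Mean-Reverting Gas Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Layer 2 (L2) operator wants the lowest fee that pays for posting to Layer 1 (L1) and keeps demand within capacity. This fee is $g^*=\max(f^*,p^*)$, the larger of a budget-balance fee and a congestion-control fee. Wang, Crapis and Moallemi analyze a mechanism that switches between estimates of the two. Their theorem requires i.i.d. L1 prices, and their mechanism charges the smaller fee in a positive fraction of periods. We give a mechanism whose charged fee converges to $g^*$. It updates the fee in every block and recomputes the posting rule at sparse times, with a discount factor tied to the step size. We assume Poisson demand with concave increasing revenue, and nonnegative Markov prices satisfying drift and minorization conditions. These include the AR(1) model floored at zero. We prove (1) almost sure convergence for steps of order $1/t$, with mean squared error $O(1/t)$ uniformly in the gap $|f^*-p^*|$ when the step constant is large enough, (2) limiting mean squared error $O(\eta)$ for a constant step $\eta$, and (3) a minimax lower bound matching the $1/t$ rate. Two counterexamples show that switching after every posting is inconsistent under mean reversion, and that a fixed discount factor can destroy uniqueness of the break-even point.

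## 1 Introduction

A rollup collects fees when it sequences transactions, and it pays for them later, when it posts them to L1. Its fee has to cover an uncertain posting bill and also ration limited capacity. The fee and the bill interact: the fee determines how quickly the queue grows, and the queue determines when it is worth posting.

Wang, Crapis and Moallemi [15] model this loop. They define a fee $f^*$ that balances the budget and a fee $p^*$ that fills the capacity, and they identify $g^*=\max(f^*,p^*)$ as the fee to charge. Their mechanism keeps an estimate of each and reconsiders which one to charge after every $\kappa$ postings. Their main result [15, Theorem 4] assumes i.i.d. L1 prices and steps of order $1/t$. It states that both estimates converge and that, if $f^*\ne p^*$, the long-run share of the smaller fee is $O(1/\sqrt\kappa)$.

That result leaves two problems open:

1. **The Charged Fee Does Not Converge.** For every finite $\kappa$, both estimates are charged with positive frequency. When $f^*\neq p^*$, one constraint is therefore violated in mean during a positive fraction of periods. The theorem also gives no finite-time error bound.

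2. **Mean Reversion and Constant Steps Are Not Covered.** The price model of [15] is an AR(1) process, and the mechanism proposed there for practice uses constant steps. These cases are examined only by simulation.

We address both problems with a different mechanism. The fee always follows the budget update, and the congestion estimate serves as a moving floor beneath it. Under Assumptions 1 and 2 below, which require nonnegative Markov prices and regular Poisson demand, our contributions are these:

1. **Convergence of the Charged Fee.** With steps $d/(t+d)$, and posting rules whose discount factor tends to one, the fee converges to $g^*$ almost surely. This includes the case $f^*=p^*$. For $d$ above an explicit threshold, the mean squared error is $O(1/t)$, and the expected total number of blocks with error at least $\varepsilon$ is $O(\varepsilon^{-2})$. The cumulative deficit and excess load over $T$ blocks are then $O(\sqrt T)$. A constant step $\eta$ gives limiting mean squared error $O(\eta)$ (Theorem 1). The fee bounds also hold for a fixed discount factor, under the monotonicity on which [15] relies (Theorem 2).

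2. **Optimality of the Rates.** On a family of linear demand curves, no mechanism that has to learn the curve improves on the orders $1/t$ and $\varepsilon^{-2}$ (Theorem 3).

3. **Limits of the Earlier Approach.** With $\kappa=1$ and clipped AR(1) prices, there are instances in which the budget estimate of the switching mechanism converges to $f^*$ with probability zero (Proposition 3). For every fixed discount factor, there is an instance in which long-run profit changes sign three times as the fee rises (Proposition 2).

Section 2 sets up the model and Section 3 studies posting rules. Section 4 presents the mechanism and the main theorems. The longer proofs are in Appendix A.

### 1.1 Literature Review

Mamageishvili and Felten [6] and Bar-On and Mansour [1] study when a rollup should post, without a fee mechanism. The model, the target fee and the two feedback signals used here come from [15], which is the closest work. Pavloff and Oshitani [8] recently derived the optimal trade-off between tracking a vault balance and keeping fees smooth. Their benchmark fixes demand and the posting schedule and has martingale-difference cost shocks, so it does not cover the two-constraint problem.

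Our tools come from stochastic approximation. The use of the Poisson equation for Markov noise is classical [2]. Finite-time analyses commonly assume that the transition kernel is Lipschitz in the iterate, as in [11]. That assumption can fail here, because optimal posting thresholds jump as the fee moves. We avoid it by changing the posting rule rarely, an idea from adaptive Monte Carlo [4,5]. Subtracting a filtered noise sequence and then arguing pathwise is a device from Q-learning [12,14]. We also use Nummelin splitting [7], the vanishing-discount method [9] and Le Cam's two-point method [13]. Our additions are the floor recursion, a comparison lemma for it that is uniform in $|f^*-p^*|$, and estimates that are uniform over optimal posting rules.

## 2 Model

Time is counted in L1 blocks. We write $\mathcal F_t$ for the history through block $t$ and $\|\cdot\|_r$ for the $L^r$ norm.

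**Queue Dynamics and Cost Structure.** As in [15],
$$Q_{t+1}=Q_t-S_t+A_t,\qquad c_t=a(Q_t-S_t)+(b_0+b_1S_t)P_t\mathbf 1\{S_t>0\},$$
with $a>0$, $b_0,b_1\ge0$ and $Q_0=0$. Here $A_t$ counts arrivals, $S_t$ counts posted transactions and $P_t$ is the L1 price. As in the pricing analysis of [15], a posting empties the queue, so $S_t\in\{0,Q_t\}$.

**L1 Gas Price Dynamics.** The price is $P_t=\psi(Z_t)\ge0$, where $Z_t$ is an exogenous Markov chain on a Borel space, started at a fixed $z_0$. Put $\psi_0=\inf\psi$, and let $\mu=\limsup_T T^{-1}\sum_{t\le T}\mathbb EP_t$ be the long-run mean price.

**Assumption 1.** There are a function $w\ge1+\psi$, a probability measure $\nu$ carried by a set $B$, and $\gamma_0\in(0,1)$ such that:

- (a) for each $r\ge1$, $\mathbb E_z w(Z_1)^r\le\vartheta_r w(z)^r+\Gamma_r$ for all $z$, with some $\vartheta_r<1$ and $\Gamma_r<\infty$;
- (b) for each $\bar w$ there is $\epsilon(\bar w)>0$ such that $\mathbb P_z(Z_1\in\cdot)\ge\epsilon(\bar w)\nu$ whenever $w(z)\le\bar w$;
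- (c) $w$ is bounded on $B$, and $b_1\sup_B\psi<a+\gamma_0b_1\psi_0$.

The AR(1) process $Z_{t+1}=\theta\bar z+(1-\theta)Z_t+\sigma\omega_t$, with standard normal noise, $\theta\in(0,1]$ and $\sigma>0$, qualifies with $\psi(z)=\max(z,0)$. Take $w=1+|z|$, $\nu$ uniform on $B=[-1,0]$, and any $\gamma_0$. The floor removes the negative prices of the Gaussian model.

Nonnegative i.i.d. prices with all moments finite also qualify. Take $w=1+\psi$, let $\nu$ be the price law conditioned to lie near the bottom of its support, and take any $\gamma_0$ with $a>(1-\gamma_0)b_1\psi_0$.

**Objective Function.** For i.i.d. Poisson arrivals of rate $\ell$, let
$$C(\ell)=\inf\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb Ec_t,$$
where the infimum is over all posting policies.

**Arrival Rate.** A fee $g_t\in[0,\bar g]$ is set after block $t$. Given $\mathcal F_t$, the count $A_t$ is Poisson with mean $\lambda(g_t)$ and is independent of $Z_{t+1}$. Revenue per block is $R(g)=g\lambda(g)$, and the capacity target is $\bar\lambda$.

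**Assumption 2.** The function $\lambda$ is positive, and its difference quotients lie in $[-k_+,-k_-]$ with $0<k_-\le k_+$. The revenue $R$ is concave and strictly increasing on $[0,\bar g]$. Moreover $\lambda(\bar g)\le\bar\lambda\le\lambda(0)$ and $R(\bar g)>C(\lambda(\bar g))$.

The setting of [15] is $\lambda(g)=\lambda_0-kg$ and $\bar g=\lambda_0/(2k)$, with
$$\lambda_0/2\le\bar\lambda\le\lambda_0,\qquad \lambda_0^2/(4k)\ge(b_0+b_1\lambda_0)\mu. \tag{1}$$
It satisfies Assumption 2, because posting in every block gives $C(\lambda_0/2)\le(b_0(1-e^{-\lambda_0/2})+b_1\lambda_0/2)\mu<\lambda_0^2/(4k)$.

Both assumptions hold throughout. Arrival rates range over $\Lambda=[\lambda(\bar g),\lambda(0)]$, and $K$ denotes a finite constant that may change from line to line.

## 3 Optimal Posting Strategy

For $\gamma\in[\gamma_0,1)$ and $\ell\in\Lambda$, the optimal discounted cost satisfies
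$$J(Q,z)=\min\Big\{aQ+\gamma\mathbb E_zJ(Q+A,Z_1),\ (b_0\mathbf 1\{Q>0\}+b_1Q)\psi(z)+\gamma\mathbb E_zJ(A,Z_1)\Big\}, \tag{2}$$
where $A$ is Poisson with mean $\ell$. Let $\pi_{\gamma,\ell}$ be the minimizing rule, with ties resolved by posting. This is the rule used in [15]. Costs are nonnegative and there are two actions. Hence value iteration from zero converges to $J$, and $\pi_{\gamma,\ell}$ is optimal among all randomized history-dependent policies [3, Chapter 9]. In particular the rule is measurable in $\ell$.

**Lemma 1. Clearing.** *There is an integer $N\geq 1$ such that every $\pi_{\gamma,\ell}$ posts whenever $Q\ge N$ and $z\in B$.*

*Proof.* See Appendix A. ∎

Call a stationary rule with this property a *clearing rule*. Let $x_t=(q_t,Z_t)$, with $q_t=Q_t-S_t$, be the state after the decision in block $t$. Put $W(q,z)=(1+q)w(z)^2$.

**Lemma 2. Uniform Poisson Equation.** *The following hold with constants that do not depend on the rules or rates.*

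*(a) Under any adapted choice of rates in $\Lambda$ and of clearing rules, $\|W(x_t)\|_r+\|c_t\|_r\le K_r$ for all $t$ and all $r\ge1$.*

*(b) For each clearing rule $\pi$ and each $\ell\in\Lambda$ there are a number $C(\pi,\ell)\in[0,K]$ and a function $V$ with $|V|\le KW$ such that, for all $x$ and all $\ell'\in\Lambda$,*
$$\Big|\mathbb E_x^{\pi,\ell'}[c_1+V(x_1)]-C(\pi,\ell)-V(x)\Big|\le KW(x)|\ell'-\ell|. \tag{3}$$

*(c) $C(\pi,\ell)$ is the long-run average cost of $\pi$, and it is $K$-Lipschitz in $\ell$. Starting from $x_0=(0,z_0)$, for every $\gamma\in(0,1)$,*
$$\Big|(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^{\pi,\ell}c_{t+1}-C(\pi,\ell)\Big|\le K(1-\gamma). \tag{4}$$

*Proof.* See Appendix A. ∎

Write $C_\gamma(\ell)=C(\pi_{\gamma,\ell},\ell)$ for the long-run cost of the discount-optimal rule.

**Proposition 1.** *The function $C$ is nondecreasing and Lipschitz on $\Lambda$, and $0\le C_\gamma-C\le K(1-\gamma)$.*

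*Proof.* See Appendix A. ∎

## 4 Layer 2 Pricing

**Budget Balance.** The best long-run profit per block at fee $g$ is $h(g)=R(g)-C(\lambda(g))$.

**Corollary 1.** *The function $h$ is Lipschitz and has a unique root $f^*\in[0,\bar g)$. With $m=(R(\bar g)-R(f^*))/(\bar g-f^*)>0$,*
$$(g-f^*)\,h(g)\ge m\,(g-f^*)^2\qquad\text{for all } g\in[0,\bar g]. \tag{5}$$

*Proof.* By Proposition 1, $h$ is Lipschitz and $h-R$ is nondecreasing. Also $h(0)\le0<h(\bar g)$. By concavity, every chord of $R$ with one end at $f^*$ has slope at least $m$. ∎

In [15] the budget-balance fee is defined through $h_\gamma(g)=R(g)-C_\gamma(\lambda(g))$ for a fixed $\gamma$. Property 1 there asserts that $C_\gamma$ is monotone. Its proof uses optimality to compare stationary costs, although the rule minimizes discounted cost. The conclusion can fail.

**Proposition 2.** *For every $\gamma\in(0,1)$ there is an instance with a constant price and linear demand, satisfying (1), in which $C_\gamma$ is not monotone and $h_\gamma$ has signs $-,+,-,+$ at four increasing fees.*

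*Proof.* See Appendix A. ∎

We therefore take $h$ as the main benchmark and return to fixed $\gamma$ in Theorem 2. Since $h\ge h_\gamma$, no fee below $f^*$ breaks even under any discount factor.

**Congestion Control and the Optimal Fee.** Let $p^*\in[0,\bar g]$ solve $\lambda(p^*)=\bar\lambda$. Then $g^*=\max(f^*,p^*)$ is the smallest constant fee with $h(g)\ge0$ and $\lambda(g)\le\bar\lambda$.

### 4.1 L2 Fee Mechanism

The operator observes the profit and the spare capacity of each block,
$$X_t=g_tA_t-c_{t+1},\qquad Y_t=\bar\lambda-A_t.$$
Let $\Pi$ be the projection onto $[0,\bar g]$.

**The Switching Mechanism.** For $\kappa=1$, the mechanism of [15] works with the sums $X$ and $Y$ of these signals over one posting period. In budget mode it charges $f$, updates $f\leftarrow\Pi(f-\text{step}\cdot X)$, and changes mode if $Y<0$. In congestion mode it charges $p$, updates $p\leftarrow\Pi(p-\text{step}\cdot Y)$, and changes mode if $X<0$. The $i$-th step of each mode is proportional to $1/(i+1)$.

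Budget mode is thus entered just after an expensive posting. When prices are persistent, it sees a biased sample of them.

**Proposition 3. Inconsistency of Switching.** *Let $b_0=0$, $b_1=1$, $a>2\mu>0$ and $\theta\in(0,1)$, and let demand be linear and satisfy (1). Suppose that either*

- *(i) $P_t$ is the AR(1) process with centre $\mu$, clipped to $[0,2\mu]$, and $p^*\in(\mu,2\mu)$; or*
- *(ii) $P_t=Z_t$ flips between $0$ and $2\mu$ with probability $\theta/2$ per block, and $p^*\in(0,2\mu)$.*

*Then $f^*=\mu$ for every discount factor, and the budget estimate of the switching mechanism with $\kappa=1$ converges to $f^*$ with probability zero.*

*Proof.* See Appendix A. ∎

Case (ii) includes instances in which the budget is the binding constraint.

**The Floor Mechanism.** Fix gains $\alpha>0$ and $0<\beta\le1/k_+$, and steps $\eta_t\in(0,1]$. Starting from any $p_0=g_0\in[0,\bar g]$, set
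$$p_{t+1}=p_t+\eta_t\,(g_t-\beta Y_t-p_t),\qquad g_{t+1}=\Pi\big(\max\{p_{t+1},\ g_t-\eta_t\alpha X_t\}\big). \tag{6}$$
Both signals are used in every block, so neither is sampled selectively. When $p_t=g_t$, the first recursion is the congestion update of [15]. Otherwise the term $g_t-p_t$ pulls the floor toward the charged fee, so that its distance below the fee tracks $\beta$ times the spare capacity. Under (1) one may take $\beta=\bar g/\bar\lambda$.

**Posting Reviews.** The posting rule is recomputed at the times
$$t_0=0,\qquad t_{n+1}=t_n+\lceil\eta_{t_n}^{-1/2}\rceil.$$
For $t_n\le t<t_{n+1}$ put $\hat g_t=g_{t_n}$. The decision in block $t+1$ follows $\pi_{\gamma_n,\lambda(\hat g_t)}$, where
$$\gamma_n=\max\{\gamma_0,\ 1-\sqrt{\eta_{t_n}}\}. \tag{7}$$
As in [15], the sequencer is assumed able to solve (2) for a given fee. The fee recursion (6) uses only the observed signals.

### 4.2 Analysis

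Put $\rho=\min\{\alpha m,\ \beta k_-,\ 1/2\}$.

**Theorem 1. Convergence of the Charged Fee.** *Under Assumptions 1 and 2, the mechanism (6)–(7) has the following properties for every $r\ge2$.*

1. *If $\eta_t=d/(t+d)$ with $d>0$, then $g_t\to g^*$ almost surely, and*
$$\|g_t-g^*\|_r\le K\eta_t^{\min\{1/2,\ d\rho/4\}}.$$
2. *If in addition $d\ge2/\rho$, then $\mathbb E(g_t-g^*)^2\le K/(t+1)$, and for every $\varepsilon>0$,*
$$\mathbb E\,\#\{t\ge0:|g_t-g^*|\ge\varepsilon\}\le K/\varepsilon^2.$$
3. *With the steps of part 2, for every $T$,*
$$\Big\|\sum_{t<T}X_t-Th(g^*)\Big\|_r+\Big\|\sum_{t<T}A_t-T\lambda(g^*)\Big\|_r\le K\sqrt T.$$
4. *If $\eta_t\equiv\eta\in(0,1]$, then*
$$\|g_t-g^*\|_r\le K\big(\sqrt\eta+e^{-\rho\eta t/2}\big).$$

*The constant $K$ depends on $r,\alpha,\beta,d$, the costs and the price process. It depends on demand only through $\bar g$, $k_\pm$, and bounds on $m$ and $\lambda$. It does not depend on $\eta$, $g_0$ or $\bar\lambda$, so it is uniform in the gap $|f^*-p^*|$.*

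*Proof.* See Appendix A. ∎

To compare with [15, Theorem 4], take $\varepsilon=|f^*-p^*|/2>0$ in part 2. The fee is closer to the wrong root in only $O(|f^*-p^*|^{-2})$ blocks in expectation, over the entire infinite horizon. Under switching, the number of such periods grows linearly for every $\kappa$. Since $h(g^*)\ge0$ and $\lambda(g^*)\le\bar\lambda$, part 3 bounds the net deficit and the net excess load by $O(\sqrt T)$. The floor mechanism does not estimate the smaller root, which it never needs to charge.

**Theorem 2. Fixed Discount Factor.** *Replace (7) by $\gamma_n\equiv\gamma\in[\gamma_0,1)$.*

*(a) Suppose that $h_\gamma$ satisfies (5) for some $f^*_\gamma\in[0,\bar g]$ and some $m>0$. Then parts 1, 2 and 4 of Theorem 1 hold with this $m$ and with $\max(f^*_\gamma,p^*)$ in place of $g^*$.*

*(b) With no condition on $h_\gamma$, the moment bounds in parts 1 and 4 hold for $g^*$ after adding $K(1-\gamma)$ to their right sides, where $K$ does not depend on $\gamma$.*

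*Proof.* See Appendix A. ∎

By the proof of Corollary 1, the hypothesis of (a) holds whenever $C_\gamma$ is nondecreasing and $h_\gamma$ has a root below $\bar g$. Continuity of $h_\gamma$ is not required.

For the lower bound, take $b_0=0$, any price process satisfying Assumption 1, and $\bar g\ge2b_1\mu$. Consider the demand curves
$$\lambda_p(g)=\bar\lambda\,\frac{2\bar g-g}{2\bar g-p},\qquad p\in[\bar g/2,\bar g].$$
They satisfy (1), and Theorem 1 applies to all of them with one choice of $\alpha,\beta,d$ and $K$.

**Theorem 3. Lower Bound.** *Consider any mechanism, possibly randomized, that knows every parameter except $p$, observes the whole history, and has access to the optimal posting rules. For $t\ge1/(3\bar\lambda)$ and $0<\varepsilon\le\bar g/4$,*
$$\sup_p\mathbb E_p(g_t-g^*)^2\ge\frac{\bar g^2}{192\,\bar\lambda\,t},\qquad \sup_p\mathbb E_p\,\#\{s:|g_s-g^*|\ge\varepsilon\}\ge\frac{\bar g^2}{192\,\bar\lambda\,\varepsilon^2}.$$

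*Proof.* See Appendix A. ∎

## 5 Conclusion

Using the congestion estimate as a floor under the budget update makes the charged fee converge to $\max(f^*,p^*)$ under mean-reverting prices. The rate is minimax optimal when the step constant is large enough, and the same proof covers constant steps.

The constants come from a regeneration argument and may be very conservative. The benchmark is the best constant fee, and the posting rule is still computed from a known model. Fees that respond to the current L1 price, and posting rules learned from data, are natural next questions.

## A Proofs

### Proof of Lemma 1

The value $J$ is finite, because posting in every block has finite discounted cost. We first show that
$$J(Q+j,z)\ge J(j,z)+Qb_1\psi_0. \tag{8}$$
Let the system that starts with $j$ transactions post at the same times as the optimally run system that starts with $Q+j$. It saves at least the delay and variable costs of the $Q$ extra transactions. If these are posted after $s\le\infty$ blocks, each costs at least
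$$a\frac{1-\gamma^s}{1-\gamma}+\gamma^sb_1\psi_0\ge b_1\psi_0,$$
since Assumption 1(c) gives $a>(1-\gamma)b_1\psi_0$. This proves (8).

By (8), for $z\in B$ the cost of waiting in (2) exceeds the cost of posting by at least
$$Q\big(a+\gamma_0b_1\psi_0-b_1\sup\nolimits_B\psi\big)-b_0\sup\nolimits_B\psi.$$
This is positive for all large $Q$, and it does not involve $\gamma$ or $\ell$. ∎

### Proof of Lemma 2

Choose $\bar w$ so that $\vartheta=\vartheta_1+\Gamma_1/\bar w<1$. When $w(Z_t)\le\bar w$, generate $Z_{t+1}$ by tossing a coin with success probability $\epsilon(\bar w)$. Draw from $\nu$ on success and from the residual law otherwise.

Call $t+1$ a *regeneration* if the coin succeeds and $A_t\ge N$. On $\{w(Z_t)\le\bar w\}$ this has conditional probability at least
$$\epsilon=\epsilon(\bar w)\,\mathbb P\big(\mathrm{Poisson}(\lambda(\bar g))\ge N\big)>0.$$
At a regeneration every clearing rule posts. So, given the past and the fact of regeneration, $x_{t+1}$ has law $\delta_0\otimes\nu$.

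Let $\tilde w=w+2\Gamma_1/\epsilon$. The conditional expectation of $\tilde w(Z_{t+1})\mathbf 1\{t+1\text{ is not a regeneration}\}$ is at most
$$\vartheta_1w(Z_t)+(1-\epsilon/2)\frac{2\Gamma_1}{\epsilon}\quad\text{if }w(Z_t)\le\bar w,\qquad\quad \vartheta w(Z_t)+\frac{2\Gamma_1}{\epsilon}\quad\text{otherwise.}$$
Both expressions are at most $\zeta\tilde w(Z_t)$ for a fixed $\zeta<1$. Iterating gives
$$\mathbb P\big(\text{no regeneration in }(t,t+n]\mid\mathcal F_t\big)\le Kw(Z_t)\zeta^n. \tag{9}$$

*(a)* Assumption 1(a) gives $\mathbb E_zw(Z_t)^r\le K_rw(z)^r$ for all $t$. Also
$$q_t\le\sum_{n=1}^tA_{t-n}\mathbf 1\{\text{no regeneration in }(t-n,t]\}.$$
By Cauchy–Schwarz and (9), the $L^r$ norms of the summands decay geometrically in $n$. Finally, $c_{t+1}\le K(1+q_t+A_t)w(Z_{t+1})$. Hölder's inequality now gives (a).

*(b)* Fix $\pi$ and $\ell$, and let $\Theta\ge1$ be the first regeneration. From $x=(q,z)$ we have $Q_s\le q+A_0+\dots+A_{s-1}$, so $\|c_s\|_2\le K(1+q+s)w(z)$. Cauchy–Schwarz and (9) give $\mathbb E_x\sum_{s=1}^\Theta(1+c_s)\le KW(x)$. Define
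$$C(\pi,\ell)=\frac{\mathbb E_{\delta_0\otimes\nu}\sum_{s=1}^\Theta c_s}{\mathbb E_{\delta_0\otimes\nu}\Theta},\qquad V(x)=\mathbb E_x\sum_{s=1}^\Theta\big(c_s-C(\pi,\ell)\big).$$
Since $w$ is bounded on $B$, we have $C(\pi,\ell)\le K$ and $|V|\le KW$.

The function $V$ integrates to zero against $\delta_0\otimes\nu$, so $\mathbb E_x[V(x_1);\Theta=1]=0$. Conditioning on the first step therefore gives $V(x)=\mathbb E_x[c_1+V(x_1)]-C(\pi,\ell)$. This is (3) for $\ell'=\ell$.

For other $\ell'$, let $F(j)=\mathbb E_x[c_1+V(x_1)\mid A_0=j]$. It does not depend on $\ell'$, and $|F(j)|\le K(1+j)W(x)$. The derivative of $\mathbb EF(A)$ in the Poisson mean is $\mathbb E[F(A+1)-F(A)]$, which is at most $KW(x)$ in absolute value. This proves (3).

*(c)* Average (3) along the chain with rule $\pi$ and rate $\ell'$. The $V$ terms telescope, and their expectations are bounded by (a). Taking $\ell'=\ell$ identifies $C(\pi,\ell)$ as the average cost. General $\ell'$ then gives $|C(\pi,\ell')-C(\pi,\ell)|\le K|\ell'-\ell|$. Summing with weights $\gamma^t$ instead gives
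$$\sum_{t\ge0}\gamma^t\mathbb Ec_{t+1}=\frac{C(\pi,\ell)}{1-\gamma}+V(x_0)-(1-\gamma)\sum_{t\ge0}\gamma^t\mathbb EV(x_{t+1}),$$
and (4) follows from (a). ∎

### Proof of Proposition 1

Let $\tilde C(\ell)$ be the infimum of $C(\pi,\ell)$ over clearing rules. It is Lipschitz by Lemma 2(c). Let $\bar J_\gamma(\ell)$ be the minimum of $(1-\gamma)\sum_t\gamma^t\mathbb Ec_{t+1}$ over all policies. The clearing rule $\pi_{\gamma,\ell}$ attains this minimum, so (4) gives
$$\tilde C\le C_\gamma\le\bar J_\gamma+K(1-\gamma)\le\tilde C+2K(1-\gamma).$$
Thus $\bar J_\gamma\to\tilde C$ as $\gamma\uparrow1$. For a nonnegative sequence, the upper limit of the Cesàro means is at least that of the Abel means. Every policy therefore has average cost at least $\tilde C$, and so $C=\tilde C$.

For monotonicity we apply the thinning argument of [15] to $\bar J_\gamma$, where optimality can be used. A system with rate $\ell'<\ell$ can add fictitious Poisson arrivals of rate $\ell-\ell'$. It can then post its real transactions whenever $\pi_{\gamma,\ell}$ would post the enlarged queue. Prices are nonnegative, so in every block it pays no more than the enlarged system. Hence $\bar J_\gamma(\ell')\le\bar J_\gamma(\ell)$. Now let $\gamma\uparrow1$. ∎

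### Proof of Proposition 2

Take $P_t\equiv1$, $a=2$, $b_1=1/(1-\gamma)$ and $b_0=n$, with $n$ large. Assumption 1 holds with $\gamma_0=\gamma$. Put
$$\phi(Q)=J(Q)-b_1Q-\gamma\mathbb EJ(A),\qquad \Delta(Q)=\mathbb E[\phi(Q+A)-\phi(A)].$$
Since $a-(1-\gamma)b_1=1$, equation (2) becomes
$$\phi(Q)=\min\{Q+\gamma\Delta(Q),\ n\},$$
where the first entry corresponds to waiting. By (8), $\Delta\ge0$. Hence $\min(Q,n)\le\phi(Q)\le n$, and therefore $\Delta(Q)\le\mathbb E(n-A)^+$. The optimal rule thus posts if $Q\ge n$ and waits if $Q<n-\gamma\mathbb E(n-A)^+$.

Let $\ell=yn$ and let $n\to\infty$. If $y>1$, a posting period lasts one block with probability tending to one. If $1/2<y<1$, then $y<1-\gamma(1-y)$ and $2y>1$. With probability tending to one, the period then lasts two blocks and holds $yn+o(n)$ transactions for one block.

In both cases the period length has a geometric tail, uniformly for large $n$, and the delay cost per block is at most $2n$. The renewal-reward theorem gives
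$$\frac{C_\gamma(yn)}n\longrightarrow\begin{cases}b_1y+y+\tfrac12,&1/2<y<1,\\ b_1y+1,&y>1.\end{cases}$$
The limit increases on each piece and drops by $1/2$ at $y=1$.

Now take $\lambda_0=5n/4$, $k=n/(4b_1+5)$ and $\bar\lambda=\lambda_0$. Then (1) holds, since $\lambda_0^2/(4k)=\tfrac{25}{16}(b_1+\tfrac54)n$. Revenue at rate $yn$ is $ny(\tfrac54-y)(4b_1+5)$. The limit of $h_\gamma/n$ is therefore:

- negative at $y=5/4$, where the fee is zero;
- close to $1/4$ for $y$ slightly above $1$;
- close to $-1/4$ for $y$ slightly below $1$;
- positive at $y=5/8$, where the fee is $\bar g$.

Fix four such values of $y$ and take $n$ large. ∎

### Proof of Proposition 3

There is no fixed cost, and one block of delay costs more than posting at any price. Every optimal rule therefore posts at once. Hence $C_\gamma(\ell)=C(\ell)=\mu\ell$ and $f^*=\mu$. By (1), $\bar g\ge2\mu$, so $f^*$ is an interior point.

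A period at fee $g$ has a geometric length $G$ and contains $A\ge1$ transactions. Given $g$, the pair $(G,A)$ is independent of the past and of the prices. If $Z'$ is the price state at the end of the period, then
$$X=A\big(g-\psi(Z')\big),\qquad Y=G\bar\lambda-A.$$

First, we locate the starting points of the runs of budget mode. The conditional probability of $Y<0$ is at least some $\epsilon>0$, so congestion mode is used infinitely often. In that mode $Y$ has conditional mean $\mathbb E[G]\,k(p-p^*)$ and bounded conditional second moment. The squared error $e_j$ of the $j$-th congestion estimate thus satisfies
$$\mathbb E[e_{j+1}\mid\text{past}]\le e_j-\frac{e_j}{K(j+1)}+\frac K{(j+1)^2}.$$
By the almost-supermartingale theorem [10], $e_j$ converges and $\sum_je_j/(j+1)<\infty$. So the congestion estimate tends to $p^*<2\mu$ almost surely.

The chain visits $[\mu,\infty)$ infinitely often. From there, the next block is a posting at price $2\mu$ with probability bounded below. By the conditional Borel–Cantelli lemma, congestion mode is therefore always left. It is left only after a price above the current congestion estimate. So all but finitely many budget runs start from a state $z\ge z_1>\mu$, where $z_1=(\mu+p^*)/2$ in case (i) and $z_1=2\mu$ in case (ii).

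Second, let $U(z)$ be the expected total profit of a budget run from $z$ with the fee frozen at $\mu$. The length of such a run is independent of the prices, so
$$U(z)=-\sum_{s\ge1}n_s\big(\mathbb E_z\psi(Z_s)-\mu\big),$$
where $n_s$ is the expected number of transactions that the run posts in its $s$-th block. We have $n_1=\lambda(\mu)>0$ and $\sum_sn_s<\infty$, so $U$ is bounded. For $z\ge z_1$, symmetry about $\mu$ makes every bracket nonnegative. The first bracket is bounded away from zero because $\theta<1$. Hence $U(z)\le-\epsilon'<0$ for $z\ge z_1$.

At fee $\mu$ we have $U(z)=\mathbb E_z[X+\mathbf 1\{Y\ge0\}U(Z')]$. The right side is continuous in the fee of this one period, uniformly in $z$, because $U$ and $\psi$ are bounded.

Third, number the budget periods by $i$, with starting states $Z_{(i)}$ and ending states $Z'_{(i)}$. On the event that the budget estimate converges to $\mu$, the strong law for martingale differences with bounded variances gives, almost surely,
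$$\sum_{i\le n}\Big(X_{(i)}+\mathbf 1\{Y_{(i)}\ge0\}U(Z'_{(i)})-U(Z_{(i)})\Big)=o(n).$$
If $Y_{(i)}\ge0$ then $Z_{(i+1)}=Z'_{(i)}$, so the $U$ terms telescope within each run. Up to $o(n)$, the sum $\sum_{i\le n}X_{(i)}$ therefore equals the sum of $U$ over the starting points of runs. There are at least $\epsilon n-o(n)$ of these, so
$$\limsup_n\frac1n\sum_{i\le n}X_{(i)}\le-\epsilon\epsilon'.$$
On the same event the projection is eventually inactive, so $\sum_iX_{(i)}/(i+1)$ converges. Kronecker's lemma then gives $n^{-1}\sum_{i\le n}X_{(i)}\to0$. The event must have probability zero. ∎

### Proof of Theorem 1

We bound the fee error pathwise by an envelope of the noise, and then estimate the moments of that envelope. Define
$$\xi^f_t=\alpha\big(h(\hat g_t)-X_t\big),\qquad \xi^p_t=\beta\big(A_t-\lambda(g_t)\big).$$
For each superscript, let $\Xi_0=0$ and $\Xi_{t+1}=(1-\eta_t)\Xi_t+\eta_t\xi_t$. Put
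$$e_t=|\Xi^f_t|+|\Xi^p_t|+|g_t-\hat g_t|+\alpha\eta_t\sup|h|,$$
$$H_0=\max\{\bar g,e_0\},\qquad H_{t+1}=\max\{(1-\rho\eta_t/2)H_t,\ e_{t+1}\}.$$

**Lemma 3.** *Let $L=4/\rho$. On every sample path, $|g_t-g^*|\le(L+2)H_t$ for all $t$. The only properties of $h$ needed are boundedness and (5).*

*Proof.* Write $\eta=\eta_t$ and $f_{t+1}=g_t-\eta\alpha X_t$. Set
$$u_t=g_t-\Xi^f_t,\qquad u'_{t+1}=f_{t+1}-\Xi^f_{t+1},\qquad v_t=p_t-\Xi^p_t.$$
By Assumption 2, $\beta(\bar\lambda-\lambda(g_t))=\beta_t(g_t-p^*)$ for some $\beta_t\in[\rho,1]$. Then (6) gives
$$u'_{t+1}=u_t-\eta\alpha h(\hat g_t)+\eta\Xi^f_t,\qquad v_{t+1}=(1-\eta)v_t+\eta\big[(1-\beta_t)g_t+\beta_tp^*\big].$$
Both $u_t$ and $u'_{t+1}$ lie within $e_t\le H_t$ of $\hat g_t$. Also $H_t\le2H_{t+1}$ and $L\ge8$. We prove by induction that
$$v_t-g^*\le LH_t,\qquad u_t-g^*\le(L+1)H_t,\qquad p^*-v_t\le LH_t,\qquad f^*-u_t\le LH_t. \tag{10}$$
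These hold at $t=0$ because $H_0\ge\bar g$. Assume them at time $t$.

*The floor.* We have $p^*\le g^*$ and $g_t-g^*\le(L+2)H_t$. Using $\rho L=4$,
$$v_{t+1}-g^*\le\big[(1-\eta)L+\eta(1-\rho)(L+2)\big]H_t\le(L-2\eta)H_t=L(1-\rho\eta/2)H_t\le LH_{t+1}.$$
Since $g_t\ge\min(p_t,\bar g)$, we also have $p^*-g_t\le(L+1)H_t$. The same calculation gives $p^*-v_{t+1}\le LH_{t+1}$.

*The budget step.* If $\hat g_t\le f^*$, then $u'_{t+1}-g^*\le H_t\le(L+1)H_{t+1}$. If $\hat g_t>f^*$, then (5) gives
$$\alpha h(\hat g_t)\ge\rho(\hat g_t-f^*)\ge\rho(u_t-g^*)-H_t.$$
In that case
$$u'_{t+1}-g^*\le(1-\rho\eta)(u_t-g^*)+2\eta H_t\le(L+1)(1-\rho\eta/2)H_t\le(L+1)H_{t+1}.$$
Symmetrically, if $\hat g_t\ge f^*$ then $f^*-u'_{t+1}\le H_t$. If $\hat g_t<f^*$ then $f^*-u'_{t+1}\le(1-\rho\eta)(f^*-u_t)+2\eta H_t$. In both cases $f^*-u'_{t+1}\le LH_{t+1}$.

*The maximum and the projection.* By (6),
$$\min\{\bar g,f_{t+1}\}\le g_{t+1}\le\max\{0,p_{t+1},f_{t+1}\}.$$
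Hence
$$u_{t+1}-g^*\le\max\{H_{t+1},\ v_{t+1}-g^*+H_{t+1},\ u'_{t+1}-g^*\}\le(L+1)H_{t+1},$$
$$f^*-u_{t+1}\le\max\{H_{t+1},\ f^*-u'_{t+1}\}\le LH_{t+1}.$$

This completes the induction. By (10), $g_t-g^*\le(L+2)H_t$, and both $f^*-g_t$ and $p^*-g_t$ are at most $(L+1)H_t$. ∎

Let $\tau_t=\sum_{s<t}\eta_s$. For the decreasing steps, $\eta_t/\eta_{t+1}=1+\eta_t/d$, so
$$\eta_t\le\eta_s\le\eta_t\,e^{(\tau_t-\tau_s)/d}\qquad(s\le t). \tag{11}$$
For constant steps, (11) holds with $d=1$.

Split time into the nonempty intervals $I_j=\{t:j\le\tau_t<j+1\}$, and let $\bar\eta_j$ be the first step in $I_j$. By (11), $|I_j|\le K/\bar\eta_j$. Review times in $I_j$ are at least $\bar\eta_j^{-1/2}$ apart, so there are at most $K\bar\eta_j^{-1/2}$ of them. For $t_n\le t<t_{n+1}$ we have
$$\tau_t-\tau_{t_n}\le\sqrt{\eta_{t_n}}\le1,\qquad \eta_{t_n}\le K\eta_t. \tag{12}$$

**First, we bound the movement of the fee between reviews.** We claim that
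$$|g_{t+1}-g_t|\le\eta_t\big((\beta+\alpha\bar g)A_t+\alpha c_{t+1}\big). \tag{13}$$
A downward move is at most $\eta_t\alpha\bar gA_t$, since $g_{t+1}\ge\Pi(f_{t+1})$. An upward move requires $g_t<\bar g$, and then $p_t\le g_t$. In that case $p_{t+1}\le g_t+\eta_t\beta A_t$ and $f_{t+1}\le g_t+\eta_t\alpha c_{t+1}$. This proves (13).

By (12), (13) and Lemma 2(a), for every $r$,
$$\|g_t-\hat g_t\|_r\le K\sqrt{\eta_t}. \tag{14}$$
Substituting $c_{t+1}\le\bar gA_t-X_t$ in (13) also gives the pathwise bound
$$|g_{t+1}-g_t|\le\eta_t\big(K+\xi^f_t+(1+2\alpha\bar g/\beta)\,\xi^p_t\big). \tag{15}$$

**Second, we decompose the profit signal.** For $t_n\le t<t_{n+1}$, let $V_t$ be the function of Lemma 2(b) for the rule $\pi_{\gamma_n,\lambda(\hat g_t)}$ and the rate $\lambda(\hat g_t)$. It is $\mathcal F_t$-measurable and changes only at review times. Define
$$M_t=X_t-V_t(x_{t+1})-\mathbb E\big[X_t-V_t(x_{t+1})\mid\mathcal F_t\big].$$
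Apply (3) with $\ell'=\lambda(g_t)$, and use Proposition 1 and the Lipschitz continuity of $R$ and $\lambda$. This gives
$$X_t=h(\hat g_t)+M_t+V_t(x_{t+1})-V_t(x_t)+\mathrm{err}_t, \tag{16}$$
$$|\mathrm{err}_t|\le KW(x_t)|g_t-\hat g_t|+K(1-\gamma_n). \tag{17}$$
By Lemma 2(a), $M_t$ and $\xi^p_t$ are martingale differences bounded in every $L^r$. By (7), (12), (14) and Cauchy–Schwarz, $\|\mathrm{err}_t\|_r\le K\sqrt{\eta_t}$.

**Third, we bound the noise on one interval.** Put
$$D_j=\sqrt{\bar\eta_j}+\max_{t\in I_j}\Big|\sum_{s\in I_j,\,s\le t}\eta_s\xi^f_s\Big|+\max_{t\in I_j}\Big|\sum_{s\in I_j,\,s\le t}\eta_s\xi^p_s\Big|.$$
We show that, for $r\ge2$,
$$\|D_j\|_r\le K\sqrt{\bar\eta_j}. \tag{18}$$
By the Burkholder–Davis–Gundy inequality, the martingale terms contribute at most $K\bar\eta_j|I_j|^{1/2}$. The terms $\mathrm{err}_s$ contribute at most $K|I_j|\bar\eta_j^{3/2}$. Both quantities are at most $K\sqrt{\bar\eta_j}$.

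With $s_0=\min I_j$, the remaining terms of (16) sum to
$$\eta_tV_t(x_{t+1})-\eta_{s_0}V_{s_0}(x_{s_0})+\sum_{s=s_0+1}^t(\eta_{s-1}V_{s-1}-\eta_sV_s)(x_s).$$
The maximum over $t\in I_j$ of the first two terms has norm at most $K\bar\eta_j|I_j|^{1/r}\le K\sqrt{\bar\eta_j}$. If $s$ is not a review time, the summand is at most $K(\eta_{s-1}-\eta_s)W(x_s)$ in absolute value, and these bounds have total norm at most $K\bar\eta_j$. Each of the at most $K\bar\eta_j^{-1/2}$ review times contributes norm at most $K\bar\eta_j$. This proves (18).

**Fourth, we bound the envelope.** Let $t\in I_j$. We have
$$\Xi_t=\sum_{s<t}\eta_s\xi_s\prod_{s<l<t}(1-\eta_l).$$
The product is nondecreasing in $s$ and is at most $e^{2-(j-i)}$ for $s\in I_i$. Abel summation on each $I_i$ gives $|\Xi_t|\le K\sum_{i\le j}e^{-(j-i)}D_i$.

By (12), the last review time up to $t$ lies in $I_j$ or $I_{j-1}$. Summing (15) from that time gives $|g_t-\hat g_t|\le K(D_j+D_{j-1})$, with $D_{-1}=0$. Hence $e_t\le K\sum_{i\le j}e^{-(j-i)}D_i$. Unrolling the definition of $H_t$ gives
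$$H_t\le\bar ge^{-\rho\tau_t/2}+\max_{s\le t}e^{-\rho(\tau_t-\tau_s)/2}e_s\le\bar ge^{-\rho\tau_t/2}+K\sum_{i\le j}e^{-\rho(j-i)/2}D_i.$$
Lemma 3 and (18) now yield
$$\|g_t-g^*\|_r\le Ke^{-\rho\tau_t/2}+K\sum_{i\le j}e^{-\rho(j-i)/2}\sqrt{\bar\eta_i}. \tag{19}$$
None of the constants so far involves $\bar\lambda$ or $g_0$.

**Finally, we deduce the four statements.** Part 4 is immediate from (19).

For part 1, let $\chi=\min\{1/2,d\rho/4\}$. By (11),
$$\sqrt{\bar\eta_i}\le\bar\eta_i^{\chi}\le K\eta_t^\chi e^{\rho(j-i)/4},\qquad e^{-\rho\tau_t/2}\le\eta_t^{d\rho/2}\le\eta_t^\chi,$$
where the second chain uses $\eta_0=1$. So the right side of (19) is at most $K\eta_t^\chi$. Taking $r>1/\chi$, Markov's inequality and the Borel–Cantelli lemma give almost sure convergence.

For part 2 we have $\chi=1/2$. The case $r=2$ gives the mean squared error. The case $r=4$ gives
$$\sum_{t\ge0}\mathbb P(|g_t-g^*|\ge\varepsilon)\le\sum_{n\ge1}\min\{1,K\varepsilon^{-4}n^{-2}\}\le2\sqrt K\,\varepsilon^{-2}.$$

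For part 3, sum (16) over $t<T$. Since $h$ is Lipschitz, part 1 and (14) give $\|h(\hat g_t)-h(g^*)\|_r\le K\sqrt{\eta_t}$. These terms, the terms $\mathrm{err}_t$ and the martingale each contribute at most $K\sqrt T$. The $V$ terms telescope between reviews. There are at most $K\sqrt T$ reviews before $T$, and each contributes a bounded norm. For the arrivals, write
$$A_t-\lambda(g^*)=\xi^p_t/\beta+\big(\lambda(g_t)-\lambda(g^*)\big)$$
and use the martingale bound and part 1. ∎

### Proof of Theorem 2

For (a), repeat the preceding proof with $h_\gamma$ and $f^*_\gamma$ in place of $h$ and $f^*$. The function $h_\gamma$ is bounded by Lemma 2(b), so Lemma 3 applies. Decomposition (16) now follows from (3) without Proposition 1, and the last term of (17) is absent. Lipschitz continuity of $h$ was used only in part 3.

For (b), keep $h$ and $f^*$. The last term of (17) is now $K(1-\gamma)$. Since $\sum_{s\in I_j}\eta_s\le2$, this adds $K(1-\gamma)$ to the right side of (18), and hence to that of (19). ∎

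### Proof of Theorem 3

Posting at once shows that $h(g)\ge\lambda_p(g)(g-b_1\mu)$. So $f^*\le b_1\mu\le\bar g/2\le p=p^*$, and $g^*=p$.

Since $b_0=0$, value iteration in (2) gives $J(Q,z)=J(0,z)+Q\,\varphi(z)$, where $\varphi$ does not depend on the arrival rate. The optimal posting rules therefore carry no information about $p$.

Take $p=\bar g/2$ and $p'=p+2\varepsilon$. At every fee, the two arrival rates are at least $2\bar\lambda/3$ and differ by at most $4\bar\lambda\varepsilon/\bar g$. The Kullback–Leibler divergence between Poisson laws with means $\ell$ and $\ell'$ is at most $(\ell-\ell')^2/\ell'$. By the chain rule, the divergence between the two laws of the history through block $t$ is at most $24\bar\lambda t\varepsilon^2/\bar g^2$.

For $t\le\bar g^2/(48\bar\lambda\varepsilon^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. The events $\{|g_t-p|<\varepsilon\}$ and $\{|g_t-p'|<\varepsilon\}$ are disjoint, so
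$$\mathbb P_p(|g_t-p|\ge\varepsilon)+\mathbb P_{p'}(|g_t-p'|\ge\varepsilon)\ge\tfrac12.$$
Summing over these $t\ge0$ proves the second bound.

For the first bound, choose $\varepsilon^2=\bar g^2/(48\bar\lambda t)$, which is at most $\bar g^2/16$ when $t\ge1/(3\bar\lambda)$. One of the two probabilities is at least $1/4$, so the corresponding mean squared error is at least $\varepsilon^2/4$. ∎
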